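# Convergence of the self-consistent-field iteration for the sum of the trace ratio without an eigenvalue gap

Claude

*Autonomous unpublished manuscript*

**Abstract** For the problem

$$\max_{V^\top V=I_\ell}\left\{\frac{\operatorname{tr}(V^\top AV)}{\operatorname{tr}(V^\top BV)}+\operatorname{tr}(V^\top CV)\right\},$$

with $A,B,C$ symmetric and $B$ positive definite, Zhang and Li proved local convergence of the self-consistent-field (SCF) iteration under two assumptions: the SCF matrix at the solution has a gap after its $\ell$th eigenvalue, and the solution nearly spans an invariant subspace of $B$. The sharp rates found since then keep the first assumption. We classify the local behavior without either one, measuring errors from the set of dominant eigenspaces and allowing ties to be broken arbitrarily. Call a matrix *flat* if its compression to the eigenspace shared by the $\ell$th and $(\ell+1)$st eigenvalues is scalar, which is no restriction when there is a gap. If $B$ and $C$ are flat, an explicit number $\mu$ decides: the iteration converges locally with worst-case rate exactly $\mu$ if $\mu<1$, and is unstable if $\mu>1$. If exactly one is flat, we give a necessary and sufficient condition for attraction, and convergence is then quadratic. If neither is flat, the solution is not attracting. Only the borderline $\mu=1$ is left undecided. We also prove linear convergence from every starting point when a coupling constant of $B$ and $C$ is below a sharp threshold.

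**Keywords** trace ratio, Stiefel manifold, nonlinear eigenvalue problem, self-consistent-field iteration, multiple eigenvalue, rate of convergence

**MSC(2010)** 65F15, 65H17, 15A18

## 1 Introduction

Let $A,B,C\in\mathbb R^{m\times m}$ be symmetric, with $B$ positive definite, and let $1\le \ell<m$. Writing $\phi_X(V)=\operatorname{tr}(V^\top XV)$, we consider

$$\max_{V^\top V=I_\ell} f(V),\qquad f(V):=\frac{\phi_A(V)}{\phi_B(V)}+\phi_C(V),\tag{1.1}$$

and the associated matrix

$$E(V):=\frac{1}{\phi_B(V)}A-\frac{\phi_A(V)}{[\phi_B(V)]^2}B+C.\tag{1.2}$$

We call $\bar V$ a *solution* if it is an orthonormal eigenbasis of $E(\bar V)$ for the $\ell$ largest eigenvalues. Zhang and Li showed that every global maximizer is a solution [15, Theorem 4.1], and they proposed the self-consistent-field (SCF) iteration to compute one [16]. Their main convergence result [16, Theorem 5.9] needs

$$\delta:=\lambda_\ell(E(\bar V))-\lambda_{\ell+1}(E(\bar V))>0.\tag{1.3}$$

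With $R_X:=X\bar V-\bar V(\bar V^\top X\bar V)$, it gives local linear convergence if $\|R_B\|_2$ is below a certain multiple of $\delta$, quadratic convergence if $R_B=0$, and convergence in one step if $R_A=R_B=0$.

The theory has since been extended to general eigenvector-dependent eigenvalue problems. Cai, Zhang, Bai and Li [2] gave sufficient conditions for local and global convergence. The exact local rate was identified as the spectral radius of a linear operator by Upadhyaya, Jarlebring and Rubensson [14], by Cancès, Kemlin and Levitt [3], and by Bai, Li and Lu [1], whose work is the closest to ours. These analyses all assume an eigenvalue gap, as do the recent regularity and convergence results for modified SCF maps in [5, 11]. Li's monotonicity framework [8] treats convex compositions of traces, a class that does not contain (1.1). For $C=0$, global convergence is proved in [17], and superlinear convergence without a gap in [18].

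When $\delta=0$, the SCF map is multivalued at the solution and has no Jacobian there. This situation can be forced by symmetry. For instance, if $A,B,C$ are the real forms of complex Hermitian matrices and $\ell$ is odd, then $\delta=0$ at every solution.

Our main result, Theorem 5.4, treats an arbitrary solution, with no assumption on $\delta$ or $R_B$. Its three cases depend on which of $B$ and $C$ are *flat*, that is, scalar on the eigenspace at which the gap closes. If both are flat, the role of the spectral radius is taken by

$$\mu=2\max_{U,U'}\big\|G_U^{1/2}KG_{U'}^{1/2}\big\|_2,\qquad K=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

where the $G_U$ are explicit $2\times2$ Gram matrices indexed by the dominant eigenspaces of $E(\bar V)$. For $\mu<1$ we obtain a nonasymptotic error bound whose leading constant $\mu$ cannot be lowered, and for $\mu>1$ we prove instability. The value $\mu=1$ is not decided. The two other cases are settled completely, with ties broken arbitrarily.

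For $\delta>0$, the number $\mu$ is the rate known from [1, 3, 14]. For $\delta=0$, it can be twice the largest value obtained by linearizing formally at a single dominant eigenspace. The rate formula extends to smooth functions of any number of flat traces (Theorem 5.7). We also give a sharp sufficient condition for convergence from every starting point (Theorem 4.1), which needs no gap along the iteration.

Section 2 contains the facts about subspaces that we need, and Section 3 describes the iteration. Sections 4 and 5 treat global and local convergence, respectively. Two examples follow in Section 6, and Section 7 concludes.

**Notation.** $\mathbb O^{m\times\ell}$ is the set of real $m\times\ell$ matrices with orthonormal columns, $\mathcal R(V)$ is the column space of $V$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Eigenvalues of a symmetric $X$ are in descending order, and $\operatorname{spr}(X)=\lambda_1(X)-\lambda_m(X)$. The set of maximizers of $\phi_X$ on $\mathbb O^{m\times\ell}$ is $\operatorname{Dom}(X)$. By Fan's trace principle, it consists of the orthonormal eigenbases for the $\ell$ largest eigenvalues. Finally, $\omega_B>0$ and $\Omega_B$ are the minimum and maximum of $\phi_B$ on $\mathbb O^{m\times\ell}$, and $\kappa=\Omega_B/\omega_B$.

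## 2 Preliminaries

### 2.1 Angles between subspaces

Let $U,V\in\mathbb O^{m\times\ell}$ have nonzero canonical angles $\theta_1,\dots,\theta_r$, and put $s_i=\sin\theta_i$ and $c_i=\cos\theta_i$. By the CS decomposition [13], there are an orthonormal basis $u_1,\dots,u_\ell$ of $\mathcal R(U)$ and orthonormal vectors $y_1,\dots,y_r\perp\mathcal R(U)$ such that

$$v_i=c_iu_i+s_iy_i\quad(i\le r),\qquad v_i=u_i\quad(i>r)\tag{2.1}$$

is an orthonormal basis of $\mathcal R(V)$. For symmetric $X$, set

$$\xi_i(X)=y_i^\top Xu_i,\qquad w_i(X)=u_i^\top Xu_i-y_i^\top Xy_i .$$

Then $|w_i(X)|\le\operatorname{spr}(X)$ and

$$\phi_X(V)-\phi_X(U)=\sum_{i\le r}\big[2s_ic_i\,\xi_i(X)-s_i^2\,w_i(X)\big].\tag{2.2}$$

The $i$th term equals $\langle X,v_iv_i^\top-u_iu_i^\top\rangle$, and the nonzero eigenvalues of $v_iv_i^\top-u_iu_i^\top$ are $\pm s_i$. This gives the known bound (see [7])

$$|\phi_X(V)-\phi_X(U)|\le\sqrt\ell\,\operatorname{spr}(X)\,\|\sin\Theta(V,U)\|_{\rm F}.\tag{2.3}$$

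### 2.2 Dominant eigenspaces

Fix any symmetric $\bar H$, with eigenvalues $\lambda_i$. Let $\mathcal F=\operatorname{Dom}(\bar H)$ and $\bar V\in\mathcal F$, and define

$$\Delta_X(V)=\phi_X(V)-\phi_X(\bar V),\qquad \epsilon(V)=\sqrt{-\Delta_{\bar H}(V)},\qquad d(V)=\min_{U\in\mathcal F}\|\sin\Theta(V,U)\|_{\rm F}.$$

If $\lambda_\ell>\lambda_{\ell+1}$, put $\gamma=\lambda_\ell-\lambda_{\ell+1}$ and $\Pi_0=0$.

If $\lambda_\ell=\lambda_{\ell+1}=\lambda$, let $\Pi_+,\Pi_0,\Pi_-$ be the spectral projectors of $\bar H$ for the eigenvalues above, equal to, and below $\lambda$. Let $\gamma$ be the distance from $\lambda$ to the rest of the spectrum, or any positive number if $\bar H=\lambda I$. In this case $U\in\mathcal F$ if and only if $UU^\top=\Pi_++P_0$, where $P_0$ is the orthogonal projector onto a subspace of $\mathcal R(\Pi_0)$ of dimension $s=\ell-\operatorname{rank}\Pi_+$. Note that $0<s<\operatorname{rank}\Pi_0$.

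In both cases $\gamma>0$. A symmetric matrix $X$ is called **flat** if $\Pi_0X\Pi_0$ is a multiple of $\Pi_0$. By Fan's principle on $\mathcal R(\Pi_0)$, this holds if and only if $\Delta_X=0$ on $\mathcal F$. Flat matrices form a linear space, and every symmetric matrix is flat when $\lambda_\ell>\lambda_{\ell+1}$.

The next lemma is known when there is a gap (see [9]), and error bounds of this type without a gap appear in [10]. The quantity $\epsilon^2$ is the excess risk that Reiß and Wahl [12] use to avoid gap conditions in principal component analysis. We include a proof for the sake of the constant.

**Lemma 2.1.** *For every $V\in\mathbb O^{m\times\ell}$,*

$$\gamma\, d(V)^2\le\epsilon(V)^2\le\operatorname{spr}(\bar H)\,d(V)^2 .\tag{2.4}$$

*Proof.* For $U\in\mathcal F$ we have $\xi_i(\bar H)=0$, so (2.2) gives

$$\epsilon(V)^2=\sum_i s_i^2\,w_i(\bar H),\qquad w_i(\bar H)\ge\lambda_\ell-\lambda_{\ell+1}\ge0.\tag{2.5}$$

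This proves the upper bound, and also the lower bound when $\lambda_\ell>\lambda_{\ell+1}$. Otherwise, with $P=VV^\top$,

$$\epsilon(V)^2=\langle(\bar H-\lambda I)\Pi_+,I-P\rangle+\langle(\lambda I-\bar H)\Pi_-,P\rangle\ge\gamma\big[\langle\Pi_+,I-P\rangle+\langle\Pi_-,P\rangle\big].$$

Counting dimensions, we can choose $T\in\mathbb O^{m\times s}$ with $\mathcal R(T)\subset\mathcal R(V)\cap\ker\Pi_+$. Choose $P_0$ as above with $\mathcal R(\Pi_0T)\subset\mathcal R(P_0)$. Then

$$\langle P_0,P\rangle\ge\|P_0T\|_{\rm F}^2=s-\|\Pi_-T\|_{\rm F}^2\ge s-\langle\Pi_-,P\rangle .$$

Hence $d(V)^2\le\ell-\langle\Pi_++P_0,P\rangle\le\langle\Pi_+,I-P\rangle+\langle\Pi_-,P\rangle$. □

From (2.3) and (2.4) we get

$$|\Delta_X(V)|\le\sqrt{\ell/\gamma}\,\operatorname{spr}(X)\,\epsilon(V)\qquad\text{for flat }X.\tag{2.6}$$

## 3 Self-consistent-field iteration

A positive factor does not change dominant eigenspaces, so we work with

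$$H(V):=\phi_B(V)E(V)=A-\frac{\phi_A(V)}{\phi_B(V)}B+\phi_B(V)C .$$

**Algorithm 3.1** (SCF iteration [16]). Given $V_0\in\mathbb O^{m\times\ell}$, choose $V_{k+1}\in\operatorname{Dom}(H(V_k))$ for $k=0,1,\dots$

We omit the stopping test and allow any choice when there is a tie. Any resulting sequence is an *SCF sequence*, and $V_{k+1}$ is a *successor* of $V_k$.

From now on, $\bar V$ is a solution and Subsection 2.2 is applied to $\bar H=H(\bar V)$. Thus $\gamma=\phi_B(\bar V)\delta$ when $\delta>0$. We write $\epsilon_k=\epsilon(V_k)$.

**Lemma 3.1.** *For every $V\in\mathbb O^{m\times\ell}$,*

$$f(\bar V)-f(V)=\frac{\epsilon(V)^2-\Delta_B(V)\Delta_C(V)}{\phi_B(V)},\qquad H(V)=\bar H+p(V)B+\Delta_B(V)C,\tag{3.1}$$

*where*

$$p(V)=\frac{\epsilon(V)^2+\phi_B(\bar V)\Delta_C(V)}{\phi_B(V)}=\Delta_C(V)+f(\bar V)-f(V).\tag{3.2}$$

*Proof.* Define $p(V)=\phi_A(\bar V)/\phi_B(\bar V)-\phi_A(V)/\phi_B(V)$. The formula for $H(V)$ and the last expression in (3.2) are then immediate. Also

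$$\phi_{\bar H}(V)=-\phi_B(V)p(V)+\phi_B(\bar V)\phi_C(V),$$

so $\epsilon(V)^2=\phi_B(V)p(V)-\phi_B(\bar V)\Delta_C(V)$. This is the middle expression in (3.2). Subtracting $\Delta_C(V)$ from it gives the first identity in (3.1). □

Every member of $\mathcal F$ is a successor of $\bar V$, so errors have to be measured from $\mathcal F$. Put

$$\varrho(V)=d(V)+|f(V)-f(\bar V)|.$$

**Definition 3.2.** The solution $\bar V$ is *attracting* if for each $\eta>0$ there is an $r>0$ such that every SCF sequence with $\varrho(V_0)<r$ satisfies $\sup_k\varrho(V_k)\le\eta$ and $\varrho(V_k)\to0$.

For $\delta>0$, this is the usual asymptotic stability of the fixed point $\mathcal R(\bar V)$. For $\delta=0$, it is asymptotic stability of the set $\{\varrho=0\}$, and it does not require the subspaces $\mathcal R(V_k)$ to have a single limit.

## 4 Global convergence for weakly coupled $B$ and $C$

Suppose that a constant $\beta\ge0$ satisfies

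$$|\Delta_B(V)\,\Delta_C(W)|\le\beta\,\epsilon(V)\,\epsilon(W)\qquad\text{for all }V,W\in\mathbb O^{m\times\ell}.\tag{4.1}$$

If $B$ and $C$ are flat, (2.6) shows that we may take

$$\beta=\ell\,\operatorname{spr}(B)\operatorname{spr}(C)/\gamma .\tag{4.2}$$

If $C=0$, we may take $\beta=0$ for any $B$, and the next theorem reduces to the global linear convergence proved in [17].

**Theorem 4.1.** *Suppose that (4.1) holds with $\vartheta:=(1+\kappa)\beta<1$, and let $u(V)=\epsilon(V)^2/\phi_B(V)$. Then*

$$(1-\beta)u(V)\le f(\bar V)-f(V)\le(1+\beta)u(V)\quad\text{for all }V,\tag{4.3}$$

*and every SCF sequence, from any $V_0$, satisfies*

$$u(V_{k+1})\le\Big(1-\frac{1-\vartheta}{\kappa}\Big)u(V_k).\tag{4.4}$$

*Moreover, $\mathcal F$ is both the set of all global maximizers and the set of all solutions.*

*Proof.* The inequalities (4.3) follow from (3.1) and (4.1).

Let $W$ be a successor of $V$. Write $b=\phi_B(V)$ and $\bar b=\phi_B(\bar V)$, and put

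$$a=\sqrt{\bar b/\phi_B(W)},\qquad a_0=\sqrt{\bar b/\Omega_B}.$$

Then $a\ge a_0$ and $1/\kappa\le a_0^2\le1$. By Lemma 3.1, the inequality $\phi_{H(V)}(W)\ge\phi_{H(V)}(\bar V)$ reads

$$\epsilon(W)^2\le u(V)\Delta_B(W)+\frac{\bar b}{b}\Delta_C(V)\Delta_B(W)+\Delta_B(V)\Delta_C(W).$$

Apply (4.1) to the last two terms and divide by $\phi_B(W)$ to obtain

$$u(W)\le(1-a^2)u(V)+\beta\,a\,a_0\,\sqrt{\Omega_B}\Big(\frac{\sqrt b}{\bar b}+\frac1{\sqrt b}\Big)\sqrt{u(V)u(W)}.$$

The function $t/\omega_B+1/t$ is convex on $[\sqrt{\omega_B},\sqrt{\Omega_B}]$, so

$$\sqrt{\Omega_B}\Big(\frac{\sqrt b}{\bar b}+\frac1{\sqrt b}\Big)\le\max\{2\sqrt\kappa,\,1+\kappa\}=1+\kappa .$$

Therefore

$$u(W)\le(1-a^2)u(V)+\tfrac{\vartheta}{2}\big[a^2u(V)+a_0^2u(W)\big].$$

Since $a\ge a_0$, it follows that

$$u(W)\le\frac{1-(1-\vartheta/2)a_0^2}{1-\vartheta a_0^2/2}\,u(V)\le\big[1-(1-\vartheta)a_0^2\big]u(V),$$

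which gives (4.4).

By (4.3), $\mathcal F$ is the set of global maximizers, and these are solutions by [15, Theorem 4.1]. Conversely, a solution generates a constant SCF sequence, so it lies in $\mathcal F$ by (4.4). □

For every $\kappa>1$ the threshold $1/(1+\kappa)$ is the best possible, even with $\beta$ given by (4.2); see Example 6.1.

## 5 Local convergence for the general case

We first need a replacement for the derivative of a dominant eigenspace. For $U\in\mathcal F$, choose orthonormal eigenvectors $q_1,\dots,q_m$ of $\bar H$ for $\lambda_1,\dots,\lambda_m$, the first $\ell$ of which span $\mathcal R(U)$. On the span of the matrices $q_jq_i^\top$ with $i\le\ell<j$, consider

$$\mathcal L_U(Z)=Z\bar H-\bar HZ .$$

This operator is self-adjoint with eigenvalues $\lambda_i-\lambda_j\ge0$, and its nonzero eigenvalues are at least $\gamma$. If $X$ is flat, then $X_U:=(I-UU^\top)XUU^\top$ is orthogonal to the kernel of $\mathcal L_U$, and so lies in its range. For flat $X$ and $Y$, define

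$$g_U(X,Y)=\langle X_U,\mathcal L_U^\dagger Y_U\rangle=\sum_{\substack{i\le\ell<j\\ \lambda_i>\lambda_j}}\frac{(q_j^\top Xq_i)(q_j^\top Yq_i)}{\lambda_i-\lambda_j},\qquad N(X)=\max_{U\in\mathcal F}\sqrt{g_U(X,X)}.\tag{5.1}$$

The maximum exists by compactness, and $N$ is a seminorm. We have $N(X)=0$ if and only if every member of $\mathcal F$ spans an invariant subspace of $X$. If $Z=\sum_it_iy_iu_i^\top$, with $u_i$ and $y_i$ as in (2.1), then

$$\langle Z,X_U\rangle=\sum_it_i\,\xi_i(X),\qquad\langle Z,\mathcal L_UZ\rangle=\sum_it_i^2\,w_i(\bar H).\tag{5.2}$$

The quantity $N(X)^2$ is the second-order term that classical degenerate perturbation theory [6] gives for the sum of the $\ell$ largest eigenvalues. We need estimates that are uniform in $X$.

**Lemma 5.1.** *Let $X$ be flat, let $\alpha=\operatorname{spr}(X)/\gamma$, and let $W\in\operatorname{Dom}(\bar H+X)$. Then*

$$|\Delta_X(V)|\le2N(X)\epsilon(V)+\alpha\,\epsilon(V)^2\quad\text{for all }V,\tag{5.3}$$

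$$(1-\alpha)\epsilon(W)\le N(X),\qquad\Delta_X(W)\ge(2-\alpha)\epsilon(W)^2,\tag{5.4}$$

$$\epsilon(W)=N(X)\,[1+\mathcal O(\alpha)]\quad\text{as }\alpha\to0.\tag{5.5}$$

*The constant in (5.5) depends only on $\ell$.*

*Proof.* Given $V$, let $U\in\mathcal F$ attain $d(V)$. Write $\epsilon=\epsilon(V)$ and $N=N(X)$. By flatness and (2.2),

$$\Delta_X(V)=2S-T,\qquad S=\sum_is_ic_i\,\xi_i(X),\qquad T=\sum_is_i^2\,w_i(X).$$

Lemma 2.1 gives $|T|\le\alpha\epsilon^2$. Take $t_i=s_ic_i$ in (5.2). Since $X_U$ is in the range of $\mathcal L_U$, the Cauchy–Schwarz inequality and (2.5) give

$$|S|\le g_U(X,X)^{1/2}\langle Z,\mathcal L_UZ\rangle^{1/2}\le N\epsilon .$$

This proves (5.3).

Now take $V=W$. Replacing $v_i$ in (2.1) by any unit vector of $\operatorname{span}\{u_i,y_i\}$ preserves orthonormality. By the maximality of $W$, the vector $(c_i,s_i)^\top$ is therefore an eigenvector for the largest eigenvalue $h_i\ge0$ of

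$$\begin{bmatrix}0&\xi_i(X)\\ \xi_i(X)&-w_i(\bar H+X)\end{bmatrix}.$$

Multiply the second row of the eigenvalue equation by $s_i$ and sum over $i$. The result is

$$S=\epsilon^2+T+\sum_ih_is_i^2.\tag{5.6}$$

Hence $(1-\alpha)\epsilon^2\le S\le N\epsilon$ and $\Delta_X(W)=2S-T\ge2\epsilon^2+T$. These inequalities prove (5.4).

It remains to prove the lower bound in (5.5). Let

$$h:=\sum_ih_i=\Delta_X(W)-\epsilon^2=\max_V\big[\Delta_X(V)-\epsilon(V)^2\big].$$

By (5.6), $h=\epsilon^2+T+2\sum_ih_is_i^2$. Since $s_i^2\le\epsilon^2/\gamma$, we obtain

$$(1-2\epsilon^2/\gamma)\,h\le(1+\alpha)\epsilon^2.\tag{5.7}$$

To bound $h$ from below, choose a new $U\in\mathcal F$ that attains $N$. Let $Z=\mathcal L_U^\dagger X_U=\sum_it_iy_iu_i^\top$ be a singular value decomposition. From $X_U=Z\bar H-\bar HZ$ we get $\xi_i(X)=t_iw_i(\bar H)$. We also have

$$\sum_it_i^2w_i(\bar H)=N^2,\qquad\sum_it_i^2\le N^2/\gamma .$$

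The subspace $\mathcal R(U+ZU)$ has the form (2.1) with $\tan\theta_i=t_i$. Using it as a trial subspace in (2.2), and noting that $1-t_i^2\le c_i^2\le1$, we find

$$h\ge\sum_ic_i^2t_i^2\big[w_i(\bar H)-w_i(X)\big]\ge N^2\big(1-N^2/\gamma-\alpha\big).\tag{5.8}$$

Finally, $N^2/\gamma\le\|X_U\|_{\rm F}^2/\gamma^2\le\ell\alpha^2$, and for $\alpha\le1/2$, (5.4) gives $\epsilon^2/\gamma\le4\ell\alpha^2$. Now (5.4), (5.7) and (5.8) imply (5.5). □

The next two lemmas are stated for any number of traces. Let $X_1,\dots,X_n$ be flat, and let $K\in\mathbb R^{n\times n}$ be symmetric. Define

$$X[z]=\sum_jz_jX_j,\qquad x(V)=\big(\Delta_{X_j}(V)\big)_{j=1}^n,\qquad G_U=\big[g_U(X_i,X_j)\big]_{i,j=1}^n,$$

$$\mu=2\max_{U,U'\in\mathcal F}\big\|G_U^{1/2}KG_{U'}^{1/2}\big\|_2.\tag{5.9}$$

The set $\mathcal K=\{G_U^{1/2}v:U\in\mathcal F,\ \|v\|_2\le1\}$ is compact and symmetric about the origin, and

$$N(X[z])=\max_{\zeta\in\mathcal K}\zeta^\top z,\qquad\mu=2\max_{\zeta,\zeta'\in\mathcal K}\zeta^\top K\zeta'=2\max_{\zeta\in\mathcal K}N(X[K\zeta]).$$

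Because $\zeta^\top Kx(V)=\Delta_{X[K\zeta]}(V)$, the bound (5.3) yields

$$N(X[Kx(V)])\le\mu\,\epsilon(V)+\gamma^{-1}\max_{\zeta\in\mathcal K}\operatorname{spr}(X[K\zeta])\;\epsilon(V)^2.\tag{5.10}$$

Consider an iteration of the form

$$V_{k+1}\in\operatorname{Dom}\big(\bar H+X[z(V_k)]\big),\qquad z(V)=Kx(V)+\mathcal O(\epsilon(V)^2)\ \text{ for small }\epsilon(V).\tag{5.11}$$

Item 2 below says that its errors are log-convex up to higher-order terms. This takes the place of a linearization. The idea of comparing $V_{k+2}$ with $V_k$ through a symmetric form comes from the analysis of Roothaan's algorithm by Cancès and Le Bris [4], and it also underlies the monotonicity of the norm ratios in the symmetric power method.

**Lemma 5.2.** *There are $r_0,M>0$ such that the following statements hold for (5.11).*

1. *If $\epsilon_k\le r_0$, then $\epsilon_{k+1}\le\mu\epsilon_k+M\epsilon_k^2$.*

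2. *If $0<\epsilon_k\le r_0$ and $\epsilon_{k+1}>0$, then*
$$\frac{\epsilon_{k+2}}{\epsilon_{k+1}}\ge\frac{\epsilon_{k+1}}{\epsilon_k}-M\epsilon_k.\tag{5.12}$$

3. *If $0<\mu'<\mu$, there are $V_0$ with arbitrarily small $\epsilon_0>0$ such that $\epsilon_1\ge\mu'\epsilon_0$ for every choice of $V_1$.*

*Proof.* By (2.6), both $x(V)$ and $z(V)$ are $\mathcal O(\epsilon(V))$. Item 1 follows from (5.4) and (5.10).

For item 2, write $\epsilon,\epsilon',\epsilon''$ for $\epsilon_k,\epsilon_{k+1},\epsilon_{k+2}$. Let $x,z$ belong to $V_k$, and let $x',z'$ belong to $V_{k+1}$. Item 1 gives $\epsilon'=\mathcal O(\epsilon)$. By the second inequality in (5.4),

$$z^\top x'\ge2\epsilon'^2-\mathcal O(\epsilon^2\epsilon').$$

By the symmetry of $K$,

$$z'^\top x=x'^\top Kx+\mathcal O(\epsilon\epsilon'^2)=z^\top x'+\mathcal O(\epsilon^2\epsilon').$$

Apply (5.3) and (5.5) to $X[z']$, whose spread is $\mathcal O(\epsilon')$. This gives

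$$z'^\top x\le2N(X[z'])\,\epsilon+\mathcal O(\epsilon^2\epsilon')\le2\epsilon''\epsilon+\mathcal O(\epsilon^2\epsilon').$$

Together, the three relations give $\epsilon'^2\le\epsilon\epsilon''+\mathcal O(\epsilon^2\epsilon')$. Dividing by $\epsilon\epsilon'$ proves (5.12).

For item 3, choose $\zeta=G_U^{1/2}v\in\mathcal K$ with $2N(X[K\zeta])=\mu$. The vector $a=(G_U^{1/2})^\dagger v$ satisfies $G_Ua=\zeta$ and $a^\top G_Ua\le1$. Put $Z=\mathcal L_U^\dagger(X[a])_U$, and for small $t>0$ let $V_0$ be an orthonormal basis of $\mathcal R(U+tZU)$. By (2.2), (2.5) and (5.2),

$$\epsilon_0^2\le t^2\langle Z,\mathcal L_UZ\rangle=t^2a^\top G_Ua\le t^2,\qquad x(V_0)=2t\zeta+\mathcal O(t^2).$$

In particular $x(V_0)\ne0$, so $\epsilon_0>0$. Moreover $N(X[z(V_0)])=\mu t+\mathcal O(t^2)$. By (5.5), $\epsilon_1=\mu t+\mathcal O(t^2)\ge\mu'\epsilon_0$ for all small $t$. □

**Lemma 5.3.** *The iteration (5.11) has the following properties.*

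1. *Let $\mu<1$. If $\epsilon_0$ is small enough, then $\epsilon_k$ decreases to $0$. Either $\epsilon_k=0$ eventually, or $\lim_k\epsilon_{k+1}/\epsilon_k$ exists and is at most $\mu$. If $0<\mu'<\mu$, there are $V_0$ with arbitrarily small $\epsilon_0$ for which this limit exists and is at least $\mu'$, however ties are broken.*

2. *Let $\mu>1$. There is an $r>0$ such that, for some $V_0$ with arbitrarily small $\epsilon_0$, every sequence starting at $V_0$ reaches $\epsilon_k>r$.*

*Proof.* Write $\pi_k=\epsilon_{k+1}/\epsilon_k$.

Suppose $\mu<\nu<1$. For small $\epsilon_0$, Lemma 5.2(1) gives $\epsilon_{k+1}\le\nu\epsilon_k$ for all $k$. If no $\epsilon_k$ vanishes, then $\pi_k+M\sum_{j<k}\epsilon_j$ is bounded, and it is nondecreasing by (5.12). Hence $\pi_k$ converges, and its limit is at most $\mu$ by Lemma 5.2(1).

Next use Lemma 5.2(3) to start with $\pi_0\ge(\mu+\mu')/2$ and $\epsilon_0$ small. By induction, (5.12) gives

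$$\pi_k\ge\pi_0-\frac{M\epsilon_0}{1-\nu}\ge\mu'>0\qquad\text{for all }k .$$

This proves item 1.

Now suppose $1<\nu<\mu$. Choose $0<r\le r_0$ with $Mr\nu/(\nu-1)\le(\mu-\nu)/2$, and start with $\pi_0\ge(\mu+\nu)/2$. If $\epsilon_j\le r$ and $\pi_j\ge\nu$ for all $j<k$, then $\sum_{j<k}\epsilon_j\le r\nu/(\nu-1)$, and (5.12) gives $\pi_k\ge\nu$. Thus $\epsilon_k$ grows geometrically until it exceeds $r$. □

We return to (1.1). When $B$ and $C$ are flat, let $\mu$ be given by (5.9) with

$$(X_1,X_2)=(B,C),\qquad K=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

Write $\sigma_B=\operatorname{spr}(B)$ and $\sigma_C=\operatorname{spr}(C)$, and set

$$\chi_0=\frac{1+\ell\sigma_B\sigma_C/\gamma}{\omega_B},\qquad\chi_1=\frac{2\sqrt\ell\,\sigma_B\sigma_C}{\gamma^{3/2}},\qquad\chi_2=\frac{\chi_0\sigma_B}{\gamma},$$

$$\tau=\frac{\sigma_BN(C)+\sigma_CN(B)}{\gamma}+\chi_0N(B).$$

**Theorem 5.4.** *Let $\bar V$ be any solution, with $\delta\ge0$.*

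1. *Suppose that $B$ and $C$ are both flat, as they are whenever $\delta>0$. Then every member of $\mathcal F$ is a solution with objective value $f(\bar V)$, and every SCF sequence satisfies*
$$(1-\chi_1\epsilon_k-\chi_2\epsilon_k^2)\,\epsilon_{k+1}\le\mu\epsilon_k+\tau\epsilon_k^2.\tag{5.13}$$

   (a) *If $\mu<1$, then $\bar V$ is attracting. For any $\nu\in(\mu,1)$, the condition*
   $$(\tau+\nu\chi_1)\epsilon_0+\nu\chi_2\epsilon_0^2<\nu-\mu\tag{5.14}$$
   *implies $\epsilon_{k+1}\le\nu\epsilon_k$ for all $k$. The worst-case asymptotic rate is exactly $\mu$, in the sense of Lemma 5.3(1).*

   (b) *If $\mu>1$, then $\bar V$ is not attracting. The instability occurs however ties are broken, in the sense of Lemma 5.3(2).*

   (c) *We have*
   $$\tfrac32N(B)N(C)\le\mu\le4N(B)N(C).\tag{5.15}$$
   *Thus all sequences starting sufficiently near $\mathcal F$ converge to it at least quadratically if and only if $N(B)=0$ or $N(C)=0$. If both vanish, then $V_1\in\mathcal F$ whenever $\chi_1\epsilon_0+\chi_2\epsilon_0^2<1$.*

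2. *Suppose that exactly one of $B$ and $C$ is flat. Call it $X$, call the other $Y$, and let $[t_-,t_+]$ be the range of $\Delta_Y$ on $\mathcal F$. Then $\bar V$ is attracting if and only if*
$$\operatorname{Dom}(\bar H+t_-X)=\operatorname{Dom}(\bar H+t_+X)=\mathcal F.\tag{5.16}$$
*In that case every member of $\mathcal F$ is a solution with objective value $f(\bar V)$, and $d(V_{k+1})=\mathcal O(d(V_k)^2)$ near $\mathcal F$.*

3. *If neither $B$ nor $C$ is flat, then $\bar V$ is not attracting.*

*Proof.* For item 1, Lemma 3.1 gives $H(V)=\bar H+X[z(V)]$ with

$$z(V)=Kx(V)+\begin{bmatrix}f(\bar V)-f(V)\\0\end{bmatrix}.$$

By (3.1) and (2.6), $|f(\bar V)-f(V)|\le\chi_0\epsilon(V)^2$. Hence the SCF iteration has the form (5.11). On $\mathcal F$ we have $z=0$ and $f=f(\bar V)$, which proves the first assertion.

Every $\zeta\in\mathcal K$ satisfies $|\zeta_1|\le N(B)$ and $|\zeta_2|\le N(C)$. So (5.10) and (2.6) give, with $\epsilon=\epsilon(V)$,

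$$N(X[z(V)])\le\mu\epsilon+\tau\epsilon^2,\qquad\operatorname{spr}(X[z(V)])/\gamma\le\chi_1\epsilon+\chi_2\epsilon^2.$$

The first inequality in (5.4) now yields (5.13).

Condition (5.14) says that $\nu(1-\chi_1\epsilon_0-\chi_2\epsilon_0^2)>\mu+\tau\epsilon_0$. It implies $\epsilon_1\le\nu\epsilon_0$ and is then inherited by $\epsilon_1$. By Lemma 2.1 and the bound on $f(\bar V)-f(V)$, each of $\varrho$ and $\epsilon$ is bounded by a constant multiple of the other. Parts (a) and (b) therefore follow from Lemma 5.3.

The upper bound in (5.15) follows from the bounds on $\zeta_1$ and $\zeta_2$. For the lower bound, assume $N(B)N(C)>0$. The set $\mathcal K$ contains points

$$\zeta=(N(B),\,aN(C))^\top,\qquad\zeta'=(a'N(B),\,N(C))^\top$$

for some real $a$ and $a'$. Testing the pairs $(\zeta,\pm\zeta)$, $(\zeta',\pm\zeta')$ and $(\zeta,\zeta')$ gives

$$\mu\ge2N(B)N(C)\max\{2|a|,\,2|a'|,\,1+aa'\}\ge\tfrac32N(B)N(C).$$

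If $\mu=0$, then (5.13) gives quadratic convergence. If $\mu>0$, Lemma 5.3 excludes it for $\mu\neq1$, and Lemma 5.2(3) excludes a uniform quadratic bound for every $\mu>0$. For $\mu=1$, start as in Lemma 5.2(3) with $\epsilon_1/\epsilon_0\ge3/4$. Suppose that the errors converge quadratically, with a constant independent of the starting point. This contradicts $\epsilon_1/\epsilon_0\ge3/4$ for small $\epsilon_0$. Here and in (c), quadratic convergence has its usual uniform meaning, $\epsilon_{k+1}=\mathcal O(\epsilon_k^2)$ near $\mathcal F$. Finally, if $N(B)=N(C)=0$, then $\mu=\tau=0$, and the last assertion of (c) follows from (5.13).

For item 2, the range of $\Delta_Y$ on $\mathcal F$ is an interval $J=[t_-,t_+]$, because the subspaces spanned by members of $\mathcal F$ form a connected set. It contains $0$, and $t_-<t_+$. For $U\in\mathcal F$ we have $\Delta_X(U)=0$, so Lemma 3.1 gives

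$$\varrho(U)=0,\qquad H(U)=\bar H+\Delta_Y(U)X.\tag{5.17}$$

If $\bar V$ is attracting, every successor of $U$ must have $\varrho=0$. Hence $\operatorname{Dom}(\bar H+t_\pm X)\subset\mathcal F$. Equality holds because $\phi_{\bar H+tX}$ is constant on $\mathcal F$.

Conversely, assume (5.16). Lemma 2.1, applied to $\bar H+t_\pm X$, provides $c>0$ such that

$$\epsilon(W)^2-t\Delta_X(W)\ge2c\,d(W)^2\qquad\text{for all }W\tag{5.18}$$

when $t=t_\pm$. The left side is affine in $t$, so (5.18) holds for all $t\in J$. By (5.17), every member of $\mathcal F$ is then a solution.

At least one of $t_\pm$ is nonzero, so every member of $\mathcal F$ spans an invariant subspace of $X$. By (2.2),

$$|\Delta_X(W)|\le\operatorname{spr}(X)\,d(W)^2.\tag{5.19}$$

Consequently (5.18), with $c$ in place of $2c$, holds for all $t$ in a neighborhood of $J$.

By (3.1), (2.4) and (5.19), we have $f(\bar V)-f(V)=\mathcal O(d(V)^2)$. By (2.3), $\Delta_Y(V)$ is within $\mathcal O(d(V))$ of $J$. Whether $X=B$ or $X=C$, Lemma 3.1 now gives

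$$H(V)=\bar H+tX+t'Y,\qquad\operatorname{dist}(t,J)=\mathcal O(d(V)),\qquad t'=\mathcal O(d(V)^2).$$

Let $W$ be a successor of $V$, and let $U\in\mathcal F$ attain $d(W)$. For small $d(V)$, the inequality $\phi_{H(V)}(W)\ge\phi_{H(V)}(U)$ and (2.3) give

$$c\,d(W)^2\le\epsilon(W)^2-t\Delta_X(W)\le t'\big[\phi_Y(W)-\phi_Y(U)\big]\le|t'|\sqrt\ell\,\operatorname{spr}(Y)\,d(W).$$

Hence $d(W)=\mathcal O(d(V)^2)$. Since also $f(\bar V)-f(V)=\mathcal O(d(V)^2)$, the solution is attracting.

For item 3, the subspaces spanned by members of $\mathcal F$ form a Grassmann manifold, which is connected and real analytic. On it, $\Delta_B$ and $\Delta_C$ are analytic and neither vanishes identically. So $\Delta_B(U)\Delta_C(U)\ne0$ for some $U\in\mathcal F$, and $f(U)\ne f(\bar V)$ by (3.1). An SCF sequence beginning with $\bar V,U$ has $\varrho(V_0)=0<\varrho(V_1)$. □

**Remark 5.5.** Suppose $\delta>0$. Then there is only one Gram matrix, and

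$$\mu=2\Big(|g_{\bar V}(B,C)|+\sqrt{g_{\bar V}(B,B)\,g_{\bar V}(C,C)}\Big)\le\frac{4\|R_B\|_{\rm F}\|R_C\|_{\rm F}}{\phi_B(\bar V)\,\delta}.$$

This is the spectral radius of [1, 3, 14], evaluated for (1.1). To compare with [16, Theorem 5.9], let $\Omega_A=\max|\phi_A|$. Since $R_{\bar H}=0$, we have $\|R_C\|_2\le(\|A\|_2+\Omega_A\|B\|_2/\omega_B)/\omega_B$. Hence

$$\mu\le\frac{4\ell\,(\|A\|_2+\Omega_A\|B\|_2/\omega_B)}{\omega_B^2}\cdot\frac{\|R_B\|_2}{\delta}\le\frac{\tau_1\|R_B\|_2}{\delta},$$

where $\tau_1$ is the constant in [16, (5.16)]. The hypothesis for linear convergence in [16] therefore implies $\mu<1$. The hypothesis $R_B=0$ means $N(B)=0$, and $R_A=R_B=0$ means $N(B)=N(C)=0$. So item 1 contains all three convergence regimes of that theorem, with the error measured by $\epsilon$, which is equivalent to the sine of the largest canonical angle by Lemma 2.1.

**Remark 5.6.** Suppose that a group of orthogonal matrices commutes with $A$, $B$ and $C$ and acts irreducibly on $\mathcal R(\Pi_0)$. The eigenspaces of the compressions of $B$ and $C$ are invariant under the group, so both matrices are flat and item 1 applies. This covers real forms of Hermitian matrices when $\ell$ is odd and $\lambda_\ell$ is exactly double. Unlike item 1(b), the negative conclusions in items 2 and 3 use the freedom to break ties. A particular tie-breaking rule may behave better.

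Lemmas 5.2 and 5.3 also apply to other objectives, including sums of any number of trace ratios.

**Theorem 5.7.** *Let $X_0,\dots,X_n$ be symmetric, and let $\Phi$ be of class $C^3$ near the range of $\varphi(V)=(\phi_{X_1}(V),\dots,\phi_{X_n}(V))^\top$. For the objective $\phi_{X_0}+\Phi\circ\varphi$, consider the SCF iteration with*

$$H(V)=X_0+\sum_{j=1}^n\partial_j\Phi(\varphi(V))\,X_j .$$

*Let $\bar V\in\operatorname{Dom}(\bar H)$, where $\bar H=H(\bar V)$, and suppose that $X_1,\dots,X_n$ are flat. Then both conclusions of Lemma 5.3 hold, with $K=\nabla^2\Phi(\varphi(\bar V))$ in (5.9).*

*Proof.* We have $H(V)=\bar H+X[z(V)]$ with $z(V)=\nabla\Phi(\varphi(V))-\nabla\Phi(\varphi(\bar V))$. Taylor's formula and (2.6) give (5.11). □

## 6 Examples

Both examples have $\ell=1$ and are computed exactly. We write $\boldsymbol e_i$ for the coordinate vectors.

**Example 6.1** (Sharpness of Theorem 4.1). For $\kappa>1$, let

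$$A=\operatorname{diag}(0,-\kappa^2),\qquad B=\operatorname{diag}(1,\kappa),\qquad C=\operatorname{diag}(0,1),\qquad\bar V=\boldsymbol e_1 .$$

Then $\bar H=\operatorname{diag}(0,1-\kappa^2)$, and (4.2) gives $\beta=1/(1+\kappa)$, so $\vartheta=1$. Since $H(\boldsymbol e_2)=\kappa I$, the constant sequence $\boldsymbol e_2$ is an SCF sequence, although $f(\boldsymbol e_2)=1-\kappa<0=f(\bar V)$. If the nonzero entry of $C$ is increased slightly, then $\beta$ is slightly above the threshold and $\pm\boldsymbol e_2$ are the only successors of $\boldsymbol e_2$.

**Example 6.2** (Two eigenspaces are needed in $\mu$). For $\eta>0$, let

$$B=I_4+\tfrac12(\boldsymbol e_1\boldsymbol e_3^\top+\boldsymbol e_3\boldsymbol e_1^\top),\qquad C=\eta(\boldsymbol e_2\boldsymbol e_4^\top+\boldsymbol e_4\boldsymbol e_2^\top),\qquad A=\operatorname{diag}(0,0,-1,-1)-C .$$

Then $\bar V=\boldsymbol e_2$ is a solution, with $\bar H=\operatorname{diag}(0,0,-1,-1)$, $\delta=0$ and $R_B=0$. Both $B$ and $C$ are flat. For $U=(\cos\theta,\sin\theta,0,0)^\top\in\mathcal F$,

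$$G_U=\operatorname{diag}\big(\tfrac14\cos^2\theta,\ \eta^2\sin^2\theta\big).$$

Hence $\mu=\eta$, attained at the pair $(\boldsymbol e_1,\boldsymbol e_2)$.

Applying the formula of Remark 5.5 at a single $U$, with the zero denominators omitted, gives only $\eta|\sin\theta\cos\theta|\le\eta/2$. Moreover, for a unit vector $V=(v_1,\dots,v_4)^\top$,

$$\Delta_B(V)\Delta_C(V)=2\eta\,v_1v_2v_3v_4\le\tfrac{\eta}{2}(v_3^2+v_4^2)=\tfrac\eta2\,\epsilon(V)^2 .$$

Now take $1<\eta<2$. By (3.1), $\mathcal F$ is exactly the set of global maximizers, and every formal linearization predicts convergence. Nevertheless, the iteration is unstable by Theorem 5.4(1b). In the proof of Lemma 5.2(3) we may take $U=\boldsymbol e_2$, so the escaping sequences start arbitrarily close to $\bar V$ itself. Thus $R_B=0$, which guarantees quadratic convergence when $\delta>0$, does not even guarantee stability when $\delta=0$.

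## 7 Concluding remarks and future research

We have determined when a solution of the eigenvalue problem associated with (1.1) attracts the SCF iteration with arbitrary tie-breaking, without assuming an eigenvalue gap or a small residual $R_B$. The one exception is the case in which $B$ and $C$ are flat and $\mu=1$. In the flat case with $\mu<1$, the exact worst-case rate is given by pairs of dominant eigenspaces. A separate criterion, sharp for every $\kappa>1$, guarantees linear convergence to the set of global maximizers from every starting point.

Three questions remain open here: (1) the behavior at $\mu=1$, where higher-order terms enter; (2) which solutions in items 2 and 3 of Theorem 5.4 can be stabilized by a specific tie-breaking rule; and (3) an analogue of these two items for the objectives of Theorem 5.7.
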